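# Locality and uniqueness of infinite constraint-based probabilistic models

Claude

*Autonomous unpublished manuscript*

**Abstract** An infinite *CBPM (constraint-based probabilistic model)* is a limit of distributions obtained by conditioning independent atoms on more and more ground clauses of a knowledge base $KB$. Unlike infinite Markov logic networks, CBPMs admit clauses that give an atom infinitely many neighbors. We ask whether such dependencies survive when the limit is unique. We first prove that they do not: for finite $KB$ and parameters bounded away from 0 and 1, a unique limit is a Gibbs measure of a bounded-degree clause set, the *kernel* of $KB$. We then give a necessary and sufficient condition for uniqueness when $KB$ is function-free and there are infinitely many constants. The condition does not involve the parameters, and when it holds the limit is an explicit product, reached exponentially fast. Finally we prove that uniqueness in this case is $\mathrm{P}^{\mathrm{NEXP}}$-complete, although convergence along the single enumeration by domain size is undecidable.

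**Keywords** Probabilistic model · Infinite domain · Uniqueness

## 1 Introduction

Suppose a finite set $KB$ of clauses speaks about infinitely many objects and we want a probability measure on its Herbrand models. There is a *local* construction and an *unrestricted* one. The former, infinite MLNs (Markov logic networks) (Singla and Domingos 2007), prescribes the law of each finite set of ground atoms given its neighbors. It needs every atom to have finitely many neighbors. This is guaranteed when the clauses are *σ-determinate*, i.e. all literals of a clause have the same variables.

The latter, CBPMs (constraint-based probabilistic models) (Sato et al. 2011), starts from a product measure $P$, conditions it on initial segments of an enumeration of the ground clauses, and passes to a convergent subsequence. It accepts any clause, for example $even(x) \Leftarrow plus(x,y,y)$, and Sato et al. count this as an advantage over MLNs. They observe that the limit is unique if $P(KB)>0$ and leave open the case $P(KB)=0$, which is the usual one.

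In this paper we ask what the additional clauses contribute. *Can a CBPM that does not depend on the enumeration contain a non-local dependency?* The answer is no, and the reason leads to a uniqueness condition.

The mechanism is visible in one clause, $r(x,y)\Leftarrow s(x)$. Let all atoms be fair coins and condition on $N$ instances with $x=a$. Then

$$P\Big(s(a) \,\Big|\, \bigwedge_{j=1}^N \big(r(a,b_j)\Leftarrow s(a)\big)\Big)=\frac{2^{-N}}{1+2^{-N}}\longrightarrow 0 .$$

In the limit the rule acts as the σ-determinate clause $\neg s(x)$. Every clause can be cut down in this way, and an enumeration can enforce any consistent collection of the resulting pieces. A unique limit must therefore satisfy all pieces that $KB$ does not refute. The smallest ones form the *kernel* $KB^*$.

For arbitrary finite $KB$ we prove that a unique limit is a Gibbs measure of $KB^*$. For function-free $KB$ we prove that the limit is unique exactly when $KB^*$ is consistent and cannot be weakened locally without ceasing to entail $KB$. This settles the uniqueness question for that class. Whenever the kernel of such a $KB$ is consistent, we also determine which ground formulas have probability one in all limits.

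Section 2 introduces kernels and proves the locality theorem. Section 3 derives the uniqueness condition, and Sect. 4 determines its complexity. Related work is discussed in Sect. 5, and Sect. 6 concludes.

## 2 Kernels of knowledge bases

### 2.1 Introducing limits

Let $\mathcal L$ be a countable first-order language without equality, with finitely many predicate symbols and an infinite Herbrand universe. Let $KB$ be a finite consistent set of clauses. Models and $\models$ refer to Herbrand interpretations, clauses are identified with sets of literals, and a *ground formula* is a Boolean combination of ground atoms.

The measure $P$ makes the ground atoms independent. Throughout we assume that for some $\delta>0$

$$\delta\le P(A)\le 1-\delta\quad\text{for every ground atom } A. \tag{1}$$

This holds whenever the atoms share finitely many parameters in $(0,1)$.

An *instance* is a pair $(D,\sigma)$ of a clause $D\in KB$ and a ground substitution such that $D\sigma$ is not a tautology. Write $\mathrm{gr}(KB)$ for the set of these $D\sigma$. A probability measure $\nu$ is a *limit* of $KB$ if there is an increasing sequence of finite sets $F_i$ with union $\mathrm{gr}(KB)$ such that

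$$P(\varphi\mid F_i)\to\nu(\varphi)\quad\text{for every ground formula }\varphi .$$

These are the measures constructed in Theorem 4 of Sato et al. (2011). By compactness every such sequence $(F_i)$ has a subsequence along which the conditional measures converge. Every limit gives $KB$ probability one.

### 2.2 Truncations

Write $\mathrm{var}(L)$ for the set of variables of a literal $L$. For a set $S$ of variables put
$$D_S=\{L\in D\mid \mathrm{var}(L)\subseteq S\}.$$
If $(D,\sigma)$ is an instance, we call $D_S\sigma$ a *truncation*. In particular all members of $\mathrm{gr}(KB)$ are truncations.

**Lemma 1** *Let $K$ be a truncation and $W$ a finite set of ground atoms. Then $\mathrm{gr}(KB)$ contains a clause $K\vee R$ such that $R$, which may be empty, has no atom in $W$.*

*Proof* Let $K=D_S\sigma$, and let $D'$ be the result of applying $\sigma$ only to the variables in $S$. It has no complementary literals, since $D\sigma$ has none.

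Given two distinct atoms and a variable $y$, at most one ground term $u$ makes them equal when substituted for $y$. Indeed, at a topmost position where their symbols differ, one must have $y$ and the other a term $t\ne y$ with $t[u/y]=u$. By size, $t$ does not contain $y$, so $u=t$.

Since there are infinitely many ground terms, we can ground the variables of $D'$ one at a time while keeping distinct atoms among those of $D'$ and $W$ distinct. The resulting clause is not a tautology, and no atom that was non-ground in $D'$ ends up in $W$. □

**Lemma 2** *Let $E\supseteq\mathrm{gr}(KB)$ be a consistent set of truncations, and let $H_1\subseteq H_2\subseteq\cdots$ be finite sets with union $E$. Then every cluster point of $P(\cdot\mid H_i)$ is a limit of $KB$. In particular some limit of $KB$ gives $E$ probability one.*

*Proof* Fix a finite $H\subseteq E$ and a finite set $\Lambda$ of atoms containing those of $H$. By repeated use of Lemma 1 choose clauses $K\vee R_{K,j}\in\mathrm{gr}(KB)$, for $K\in H$ and $1\le j\le N$, such that the $R_{K,j}$ have pairwise disjoint sets of atoms outside $\Lambda$. If $\ell$ bounds the length of the clauses of $KB$, then $P(R_{K,j})\le1-\delta^\ell$.

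Let $F$ consist of these clauses and $H\cap\mathrm{gr}(KB)$. For an assignment $\alpha$ to $\Lambda$ we have $P(F\mid\alpha)=1$ if $\alpha\models H$, and $P(F\mid\alpha)\le(1-\delta^\ell)^N$ otherwise. Since $P(H)>0$, the law of $\Lambda$ under $P(\cdot\mid F)$ tends to its law under $P(\cdot\mid H)$ as $N\to\infty$.

Now let $\nu$ be a cluster point. Enumerate the atoms and $\mathrm{gr}(KB)$, and put $F_0=\emptyset$. Given $F_{t-1}$, choose $H_i$ containing $F_{t-1}$ and the first $t$ clauses, with $P(\cdot\mid H_i)$ within total variation distance $1/t$ of $\nu$ on the first $t$ atoms. The construction above gives a finite $F_t$ with $H_i\cap\mathrm{gr}(KB)\subseteq F_t\subseteq \mathrm{gr}(KB)$ for which this distance is at most $2/t$. The sequence $(F_t)$ shows that $\nu$ is a limit. □

We apply this to two examples of Sato et al. (2011). In a definite program containing $even(x)\Leftarrow plus(x,y,y)$, all atoms $even(t)$ are truncations, and they are jointly consistent with the program. So in some limit every number is even.

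Their learning example contains the fact $generous(b)$ and the clause

$$rich(x)\Leftarrow friend(x,y)\wedge rich(y)\wedge generous(y).$$

Both $rich(b)$ and $\neg rich(b)\vee\neg generous(b)$ are truncations, and each is consistent with that knowledge base. Once the universe is made infinite, $rich(b)$ therefore has probability 1 in one limit and 0 in another, for all parameters satisfying (1).

### 2.3 Kernels and Gibbs measures

Let $\Delta$ be a set of ground literals. We call its members *dead* and the other ground literals *live*. Given an instance $(D,\sigma)$, let $S$ be any inclusion-minimal member of
$$\{\mathrm{var}(L)\mid L\in D,\ L\sigma\text{ is live}\}.$$
We call $D_S\sigma$ a *lowest truncation* and its subclause $\{L\sigma\mid L\in D,\ \mathrm{var}(L)=S\}$ a *kernel clause*. Let $KB[\Delta]$ consist of all kernel clauses and the unit clauses $\neg L$ for $L\in\Delta$. Three properties follow from the definition.

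- **(K1)** A lowest truncation contains a live literal, and differs from its kernel clause only by dead literals.
- **(K2)** If $L\in D$ and $L\sigma$ is live, then $D_{\mathrm{var}(L)}\sigma$ contains a kernel clause.
- **(K3)** Every kernel clause is a ground instance of a σ-determinate subclause of a clause of $KB$. The number of kernel clauses containing a given atom is at most the number of literal occurrences in $KB$, because matching the atom with such an occurrence determines the clause.

The *kernel* of $KB$ is
$$KB^*=KB\big[\{L\mid KB\models\neg L\}\big].$$
For this choice of $\Delta$, every clause of $\mathrm{gr}(KB)$ has a live literal, so $KB^*\models KB$ by (K2). By (K1), $KB^*$ is equivalent to $KB$ together with all lowest truncations. Each of these is consistent with $KB$, though together they need not be.

Let $H$ be a set of ground clauses in which each atom occurs finitely often. A measure $\nu$ is a *Gibbs measure of $H$* if $\nu(H)=1$ and, for every finite set $\Lambda$ of atoms, the law of $\Lambda$ given all other atoms is almost surely $P$ conditioned on the clauses of $H$ that meet $\Lambda$.

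**Theorem 1** *Let $KB$ be finite and consistent, with or without function symbols.*

*(a) If $KB$ has a unique limit, then $KB^*$ is consistent and the limit is a Gibbs measure of $KB^*$.*

*(b) In every case, some limit of $KB$ is a Gibbs measure of $KB[\Delta]$ for some $\Delta$.*

*(c) If $KB^*$ is inconsistent, some ground clause has probability 1 in one limit and 0 in another.*

*Proof* We first show that any limit $\nu$ with $\nu(KB[\Delta])=1$ is a Gibbs measure of $KB[\Delta]$. Fix a finite $\Lambda$. There are only finitely many truncations $D_{\mathrm{var}(L)}\sigma$ such that $L\sigma$ is a literal on $\Lambda$. Let $H$ consist of the kernel clauses contained in them and the clauses of $KB[\Delta]$ that meet $\Lambda$. By (K3), $H$ is finite.

Two models of $H$ that agree outside $\Lambda$ satisfy the same clauses of $\mathrm{gr}(KB)$. Indeed, a clause with a live literal on $\Lambda$ is true in both by (K2). In any other clause, the literals on $\Lambda$ are dead and hence false in both.

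Let $\Lambda'\supseteq\Lambda$ be finite and contain the atoms of $H$. If assignments $\alpha,\alpha'$ to $\Lambda'$ satisfy $H$ and agree outside $\Lambda$, it follows that $P(F\mid\alpha)=P(F\mid\alpha')$ for every finite $F\subseteq\mathrm{gr}(KB)$. By Bayes' rule and passage to the limit,

$$\nu(\alpha)/P(\alpha)=\nu(\alpha')/P(\alpha'). \tag{2}$$

Take an assignment to $\Lambda'\setminus\Lambda$ of positive $\nu$-probability. It satisfies the clauses of $H$ that miss $\Lambda$. Its extensions to $\Lambda'$ that violate a clause of $KB[\Delta]$ meeting $\Lambda$ are null, and (2) applies to all the others. So the law of $\Lambda$ given $\Lambda'\setminus\Lambda$ is the required one. Letting $\Lambda'$ grow proves the claim by martingale convergence.

(a) By Lemma 2 each lowest truncation has probability one in some limit, hence in the unique limit $\nu$. Thus $\nu(KB^*)=1$.

(b) By compactness there is a maximal consistent set $E\supseteq\mathrm{gr}(KB)$ of truncations. Put $\Delta=\{L\mid E\models\neg L\}$. Each lowest truncation for this $\Delta$ is consistent with $E$ by (K1), so it belongs to $E$. Hence $E\models KB[\Delta]$, and Lemma 2 supplies the limit.

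(c) Take a minimal finite set $U$ of lowest truncations that is inconsistent with $KB$, and let $K\in U$. Both $KB\cup\{K\}$ and $KB\cup(U\setminus\{K\})$ are consistent, and the second entails $\neg K$. Apply Lemma 2 to each. □

Thus in a unique limit every atom has a Markov blanket of size at most quadratic in the size of $KB$, however many neighbors it has in $\mathrm{gr}(KB)$.

Two qualifications are needed when function symbols are present. First, deadness can be undecidable, so the kernel need not be computable from $KB$. Second, a σ-determinate $KB$ can itself have several limits. With fair coins, conditioning on $q(i)\Leftrightarrow q(i+1)$ for $i<n$ gives $q(0)$ probability $1/2$, and adding $q(n)\Rightarrow q(n+1)$ changes this to $1/3$. Neither difficulty occurs without function symbols.

## 3 CBPMs over infinitely many constants

### 3.1 Blocks and guards

From now on $\mathcal L$ has no function symbols, and "dead" means refuted by $KB$. The constants consist of finitely many *named* ones, including all those of $KB$, and *anonymous* ones $c_1,c_2,\dots$. Let $k\ge1$ bound the arities of the predicates and the number of variables in a clause.

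The *support* of a ground literal or clause is the set of its anonymous constants. Put $[n]=\{c_1,\dots,c_n\}$ for $n\geq 1$. Let $\mathcal B_n$, $G_n$ and $KB^*_n$ be respectively the atoms, the clauses of $\mathrm{gr}(KB)$ and the clauses of $KB^*$ with support in $[n]$.

**Lemma 3** *Every assignment to $\mathcal B_n$ satisfying $G_n$ extends to a model of $KB$. In particular it falsifies every dead literal on $\mathcal B_n$.*

*Proof* Let $h$ send $c_i$ to $c_1$ for $i>n$ and fix the other constants. Give each atom $A$ the value of $h(A)$. For $C\in\mathrm{gr}(KB)$, the clause $h(C)$ is a tautology or belongs to $G_n$, so $C$ is true. □

For a finite set $T$ of anonymous constants, the *block* $T$ is the finite set of atoms with support exactly $T$. By (K3) each clause of $KB^*$ lies in a single block. Let $M_T$ be the set of assignments to block $T$ satisfying the clauses of $KB^*$ in that block.

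Assume for the rest of Sects. 3.1 and 3.2 that $KB^*$ is consistent. Its set of models is the product $\prod_T M_T$, which carries the measure

$$P^*=\bigotimes_T P(\cdot\mid M_T). \tag{3}$$

For a ground clause $C$, let $C[T]$ be its part in block $T$. We call $T$ a *guard* of $C$ if $KB^*\models C[T]$. By the product structure, $KB^*\models C$ if and only if $C$ has a guard. So every $C\in\mathrm{gr}(KB)$ has one.

Let $C^\circ$ consist of the literals of $C$ whose supports are contained in the union of the guards of $C$. This union is the support of $C^\circ$. Put $KB^\circ=\{C^\circ\mid C\in\mathrm{gr}(KB)\}$. Then

$$KB^*\models KB^\circ\quad\text{and}\quad KB^\circ\models KB .$$

All these logical notions are invariant under permutations of the anonymous constants. We do not require $P$ to be invariant.

The next lemma says that a model can be overwritten with a model of the kernel, provided that smaller blocks are overwritten along with larger ones.

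**Lemma 4** *Suppose $G_n\subseteq F\subseteq\mathrm{gr}(KB)$, $\omega\models F$ and $\rho\models KB^*$. Let $\mathcal T$ be a family of subsets of $[n]$ that is closed under taking subsets. Then the interpretation equal to $\rho$ on the blocks in $\mathcal T$ and to $\omega$ elsewhere satisfies $F$.*

*Proof* Let $D\sigma\in F$. Suppose a live literal $L\sigma$ of this clause has its support in $\mathcal T$. Then so does every literal of $D_{\mathrm{var}(L)}\sigma$, and this subclause is true in $\rho$ by (K2). Otherwise all overwritten literals of $D\sigma$ are dead. They are false in $\omega$ by Lemma 3, so a literal that makes $D\sigma$ true in $\omega$ is untouched. □

### 3.2 Formulas of probability one

We now show that no enumeration can avoid enforcing $KB^\circ$. The essential point is that the following bound is uniform in $F$, which may contain arbitrarily many further clauses.

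**Lemma 5** *Put $m=|\mathcal B_k|$ and let $n\ge 2k$. If $F$ is finite, $G_n\subseteq F\subseteq\mathrm{gr}(KB)$, and $K\in KB^\circ$ has support in $[n]$, then*

$$P(\neg K\mid F)\le(1+\delta^m)^{-N},\qquad N=\lfloor n/k\rfloor-1 .$$

*Proof* Write $K=C^\circ$ and $R=C\setminus K$, and let $B$ be the support of $K$. If $R$ is empty then $K\in G_n$ and we are done. Otherwise, permutations fixing $B$ pointwise give copies
$$C_j=K\vee R_j\in G_n\qquad(1\le j\le N)$$
of $C$ with supports $B\cup Y_j$, where $B,Y_1,\dots,Y_N$ are pairwise disjoint.

Every literal of $R_j$ contains a constant of $Y_j$. Hence different $R_j$ meet different blocks, and no block met by $R_j$ is a guard of $C_j$. Choosing values block by block, we find one model $\rho$ of $KB^*$ that falsifies all the $R_j$.

Let $X$ be the event $F\wedge\neg K$. All the $R_j$ are true on $X$. For $J\subseteq\{1,\dots,N\}$, let $\mathcal T_J$ be the family of sets contained in $B\cup Y_j$ for some $j\in J$. Let $X_J$ be the image of $X$ under overwriting the blocks in $\mathcal T_J$ with $\rho$.

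By Lemma 4, $F$ holds on $X_J$. On $X_J$ the clause $R_j$ is false for $j\in J$, and it is untouched, hence true, for $j\notin J$. So the events $X_J$ are pairwise disjoint.

Moreover $X_J$ is the product of one assignment to at most $m|J|$ atoms with the projection of $X$ to the remaining atoms. By (1), $P(X_J)\ge\delta^{m|J|}P(X)$. Therefore

$$P(F)\ge\sum_J P(X_J)\ge(1+\delta^m)^N P(X). \qquad\square$$

In finite domains, probability one coincides with logical consequence, and Sato et al. (2011) show by example that this fails in infinite domains. The following theorem gives the replacement.

**Theorem 2** *Suppose $KB$ is function-free and $KB^*$ is consistent. A ground formula $\varphi$ has probability one in every limit of $KB$ if and only if $KB^\circ\models\varphi$.*

*Proof* A sequence exhausting $\mathrm{gr}(KB)$ eventually contains each $G_n$. So by Lemma 5 every limit gives $KB^\circ$ probability one.

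Conversely, suppose a model of $KB^\circ$ falsifies $\varphi$. Choose $n$ such that $\mathcal B_n$ contains the atoms of $\varphi$, and let $\alpha$ be the restriction of that model to $\mathcal B_n$. Call a block $T$ *outer* if $T\not\subseteq[n]$. For $i\ge n$, let $H_i$ consist of $G_i$ and the lowest truncations whose kernel clauses lie in outer blocks $T\subseteq[i]$. These sets are finite and increasing, and $KB^*$ entails their union.

We claim that overwriting $\mathcal B_n$ with $\alpha$ in a model $\omega$ of $H_i$ gives a model of $H_i$. By Lemma 3 and (K1), $\omega$ takes a value in $M_T$ on every outer block $T\subseteq[i]$. These values do not change, so the truncations added to $G_i$ remain true. So does every $C\in G_i$ with an outer guard. If $C$ has no outer guard, then $C^\circ$ has support in $[n]$ and is true under $\alpha$. This proves the claim.

It follows that $P(H_i\mid\alpha)\ge P(H_i)$, i.e. $P(\alpha\mid H_i)\ge P(\alpha)$. Lemma 2 gives a limit $\nu$ with $\nu(\neg\varphi)\ge\nu(\alpha)\ge P(\alpha)>0$. □

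### 3.3 The uniqueness condition

We say that $KB^*$ is *tight* if it is consistent and, for every block $T$ and every assignment $\tau\notin M_T$ to that block, some $C\in\mathrm{gr}(KB)$ has $T$ as its only guard and satisfies $\tau\not\models C[T]$.

Equivalently, the product $\prod_TM_T$ is nonempty and no factor can be enlarged without admitting an interpretation that falsifies $KB$. Indeed, adding $\tau$ to $M_T$ preserves $C$ exactly when $C$ has another guard or $\tau\models C[T]$. In abductive terms, the kernel is a weakest explanation of $KB$ among theories that constrain each block separately.

**Theorem 3** *For a finite consistent function-free $KB$ the following are equivalent.*

*(i) $KB$ has a unique limit.*

*(ii) All limits give probability one to the same ground formulas.*

*(iii) $KB^*$ is consistent and $KB^\circ\models KB^*$.*

*(iv) $KB^*$ is tight.*

*When they hold, the limit is $P^*$ in (3). Moreover there is $\gamma>0$ such that for all large $n$ and all finite $F$ with $G_n\subseteq F\subseteq\mathrm{gr}(KB)$,*

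$$|P(\varphi\mid F)-P^*(\varphi)|\le e^{-\gamma n}\quad\textit{for every formula }\varphi\textit{ on }\mathcal B_n. \tag{4}$$

*Proof* (i) ⇒ (ii) is immediate.

(ii) ⇒ (iii). By Lemma 2 and (K1), each clause of $KB^*$ has probability one in some limit, hence in all. So $KB^*$ is consistent, and Theorem 2 gives $KB^\circ\models KB^*$.

(iii) ⇒ (iv). Let $\tau$ satisfy $C[T]$ for every $C$ whose only guard is $T$. In a model of $KB^*$, overwrite block $T$ with $\tau$. Since $C^\circ$ contains $C[T']$ for every guard $T'$ of $C$, the result satisfies $KB^\circ$. By (iii) it satisfies $KB^*$, so $\tau\in M_T$.

(iv) ⇒ (4). Suppose $T\subseteq[n]$ is the only guard of $C$. A literal of $C^\circ\setminus C[T]$ has support properly contained in $T$. It is dead, for otherwise (K2) would give a guard contained in that support. Hence $G_n\wedge C^\circ\models C[T]$ by Lemma 3.

By tightness, $G_n$ and the clauses of $KB^\circ$ with support in $[n]$ therefore entail $KB_n^*$. There are $O(n^k)$ such clauses. Lemma 5 and a union bound give

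$$P(\neg KB^*_n\mid F)\le O(n^k)\,(1+\delta^m)^{1-\lfloor n/k\rfloor}\le e^{-\gamma n} \tag{5}$$

for a suitable $\gamma>0$ and all large $n$, uniformly in $F$.

Let $\alpha,\alpha'$ be assignments to $\mathcal B_n$ satisfying $KB^*_n$. Both extend to models of $KB^*$. Applying Lemma 4 in both directions, with $\mathcal T$ the family of all subsets of $[n]$, gives $P(F\mid\alpha)=P(F\mid\alpha')$. So on $\mathcal B_n$ the measure $P(\cdot\mid F\wedge KB^*_n)$ equals $P(\cdot\mid KB^*_n)$, which is the marginal of $P^*$. With (5) this proves (4).

Finally, (4) implies that every limit equals $P^*$, which is (i). □

Condition (iv) does not mention $P$, so uniqueness holds for all parameters satisfying (1) or for none. When it holds, the marginals of the limit are the finite CBPMs $P(\cdot\mid KB_n^*)$, to which the finite-domain algorithms of Sato et al. apply. Also, two logically equivalent function-free knowledge bases with unique limits have the same limit. With a common set of named constants, their sets $G_n$ have the same models by Lemma 3.

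### 3.4 Examples

Every consistent σ-determinate function-free $KB$ has a unique limit, since it is equivalent to its kernel. The clause $r(x,y)\Leftarrow s(x)$ has kernel $\neg s(x)$. The instance $\neg s(c_1)\vee r(c_1,c_2)$ has the single guard $\{c_1\}$, so the kernel is tight. In the limit $s$ is empty and $r$ keeps its prior law.

The clause $\neg e(x,y)\vee\neg e(y,z)\vee\neg e(z,x)$ has a consistent kernel, saying that $e$ is empty. Every block met by an instance is a guard, and an instance that meets block $\{c_1,c_2\}$ meets another block too. So the kernel is not tight and the limit is not unique. Here $C^\circ=C$, so the ground formulas certain in all limits are just the logical consequences of the clause.

For transitivity, $e(x,z)\Leftarrow e(x,y)\wedge e(y,z)$, all atoms $e(a,b)$ and all literals $\neg e(a,b)$ with $a\ne b$ are lowest truncations. The kernel is inconsistent. By Lemma 2, the point mass on any preorder of the constants is a limit.

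## 4 Deciding uniqueness

### 4.1 Complexity

$\mathrm{P}^{\mathrm{NEXP}}$ denotes polynomial time with an oracle for nondeterministic exponential time.

**Theorem 4** *Deciding whether a finite function-free set of clauses is consistent and has a unique limit is $\mathrm{P}^{\mathrm{NEXP}}$-complete under polynomial-time many-one reductions.*

*Proof* *Membership.* We may take the predicates and named constants to be those of $KB$. By symmetry, tightness can be checked on the blocks $T\subseteq[k]$ and the clauses of $G_k$, since a clause with guard $T$ can be moved into $G_k$ by a permutation fixing $T$ pointwise. The sets $\mathcal B_k$ and $G_k$ have at most exponential size. By Lemma 3, $KB$ is consistent exactly when $G_k$ is, and a literal on $\mathcal B_k$ is live exactly when it is consistent with $G_k$.

The question "are at least $t$ literals on $\mathcal B_k$ live?", with $t$ in binary, is therefore in NEXP. Binary search finds the exact number with polynomially many queries. Given this number, an NEXP machine can guess all live literals with witnesses and write down $KB_k^*$. One more query tests its consistency.

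A second binary search counts the pairs $(C,T)$, with $C\in G_k$ and $T\subseteq[k]$, such that $T$ is not a guard of $C$. Each such pair is witnessed by a member of $M_T$ falsifying $C[T]$. Given both counts, an NEXP machine can determine all guards and guess $T$ and $\tau$ violating tightness. This is the last query.

*Hardness.* Let a clocked polynomial-time machine decide a language $X$, making exactly $p$ queries to an NEXP oracle on input $u$. For a sequence of answers $w\in\{0,1\}^p$ define two NEXP conditions:

- $A_1(u,w)$: the run with answers $w$ rejects, and every query answered "yes" belongs to the oracle;
- $A_2(u,w)$: some query answered "no" in that run belongs to the oracle.

The conjunction $A_1\wedge\neg A_2$ says that $w$ is the correct sequence and the machine rejects. So $u\in X$ if and only if $A_1(u,w)$ implies $A_2(u,w)$ for all $w$.

For $j=1,2$ we construct a σ-determinate clause set $\Phi_j$ with named constants $0,1$, using disjoint predicates for the two sets. Take the Cook–Levin clauses describing an arbitrary run, accepting or not, of a machine for $A_j$ on a $2^q\times2^q$ tableau, with $q$ polynomial in $|u|$. Write their atoms as $cell_a(\boldsymbol w,\boldsymbol t,\boldsymbol x)$, where $a$ is a tableau symbol, $\boldsymbol w$ is a $p$-tuple of variables and $\boldsymbol t,\boldsymbol x$ are binary numerals of length $q$.

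The local clauses concern a bounded number of consecutive rows and columns. The numerals of a bounded number of consecutive integers consist of a common prefix followed by one of $O(q)$ tuples of suffixes. Replacing the prefixes by variables gives polynomially many σ-determinate clauses. The first row is described by polynomially many unit clauses, in which the $i$-th bit of $w$ is read by substituting $0$ or $1$ for $w_i$. The instances over $\{0,1\}$ are exactly the Cook–Levin clauses, on disjoint atoms for different $w$. Their models extend to all constants by treating every anonymous constant as $0$.

Let $acc(\boldsymbol w)$ be the atom at a fixed cell of the last row that signals acceptance. Complete $\Phi_j$ with the σ-determinate clauses

$$\big(b_{i-1}(\boldsymbol w)\Rightarrow b_i(\boldsymbol w)\big)[v/w_i]\quad(1\le i\le p,\ v\in\{0,1\}),\qquad b_p(\boldsymbol w)\Rightarrow acc(\boldsymbol w),$$

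and write $g_j$ for its predicate $b_0$. Let $W_j$ consist of the ground tuples $w$ that either contain an anonymous constant or satisfy $A_j(u,w)$. The possible extensions of $g_j$ in models of $\Phi_j$ are exactly the subsets of $W_j$.

Let $KB$ consist of $\Phi_1$, $\Phi_2$ and, with new predicates $z_1,z_2$,

$$g_1(\boldsymbol w)\vee z_1(\boldsymbol w,y),\qquad \neg g_1(\boldsymbol w)\vee g_2(\boldsymbol w)\vee z_2(\boldsymbol w,y). \tag{6}$$

Every model of $\Phi_1\cup\Phi_2$ extends to $KB$ by making $z_1,z_2$ true. So $KB$ is consistent, $\neg g_1(w)$ is always live, and $g_1(w)$ is live exactly when $w\in W_1$. Hence $KB^*$ is equivalent to $KB$ together with

$$g_1(w)\quad(w\in W_1),\qquad \neg g_1(w)\vee g_2(w)\quad(\text{all }w). \tag{7}$$

It is consistent if and only if $W_1\subseteq W_2$, i.e. $u\in X$.

In that case $KB^*$ leaves unconstrained all atoms $z_2(w,y)$ and all atoms $z_1(w,y)$ with $w\in W_1$. Taking for $y$ in (6) an anonymous constant outside $w$ shows that every clause in (7) belongs to $KB^\circ$. Thus $KB^\circ\models KB^*$. By Theorem 3, the limit is unique exactly when $u\in X$. □

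### 4.2 Enumeration by domain size

One might expect convergence along the single sequence $G_1,G_2,\dots$ to be easier to test than convergence along all sequences. The opposite is true.

**Theorem 5** *Let every atom have probability $1/2$. It is undecidable whether $P(\cdot\mid G_n)$ converges for a given finite consistent function-free $KB$.*

*Proof* By the theorem of Trakhtenbrot (1950), it is undecidable whether a relational first-order sentence $\theta_0$ has a finite model. Let $\theta$ say that $\theta_0$ holds in a nonempty subset and that a new relation is a perfect matching of the domain. Then $\theta$ has no model of odd size. It has models of all large even sizes if $\theta_0$ has a finite model, and no finite model otherwise.

By adding predicates, put $\theta$ in Skolem normal form $\forall\boldsymbol x\exists\boldsymbol y\,\psi$ without changing the sizes of its models. Here $\boldsymbol y$ is nonempty and $\psi$ is a conjunction of clauses $\psi_l$. Replace each equality $u=v$ by $\neg N(u,v)$. With new predicates $N,W$ and a new nullary atom $Q$, take the *base clauses*

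$$\neg N(x,x),\qquad W(\boldsymbol x,\boldsymbol y)\wedge W(\boldsymbol x,\boldsymbol y')\Rightarrow\neg N(y_i,y_i'),\qquad Q\wedge W(\boldsymbol x,\boldsymbol y)\Rightarrow\psi_l$$

for all $i,l$. Let $d$ exceed every arity so far. Complete $KB$ with

$$N(x,y)\vee Z_3(x,y,\boldsymbol v_3),\qquad W(\boldsymbol x,\boldsymbol y)\vee Z_2(\boldsymbol x,\boldsymbol y,\boldsymbol v_2),\qquad Q\vee Z_1(\boldsymbol v_1),$$

where $\boldsymbol v_j$ consists of $jd$ new variables. There are no named constants. Making $N,W,Q$ false and the $Z_j$ true gives a model.

Summing out the $Z_j$ gives each model of the base clauses on $[n]$ a probability proportional to $2^s$, where

$$s=n^{3d}|N|+n^{2d}|W|+n^dQ .$$

There are $2^{O(n^{d-1})}$ such models, and distinct scores differ by at least $n^d$. So the score is maximal with probability tending to one.

Since $|W|\le n^{d-1}$, for $n\geq 2$ the maximization is lexicographic in $(|N|,|W|,Q)$. In a maximizer, $N$ is therefore inequality, $W$ is the graph of a total function, and $Q$ is true exactly when $\theta$ has a model of size $n$.

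If $\theta_0$ has a finite model, $P(Q\mid G_n)$ tends to 1 along even $n$ and to 0 along odd $n$. Otherwise, conditional on a maximal score, $Q$ is false, $W$ is a uniformly random function, and the atoms of the base predicates other than $N,W,Q$ are independent fair coins. Each fixed $W$-atom is then false with probability tending to one. Given the base atoms, each $Z_j$-atom is either forced by its own clause or is an independent fair coin. So all finite marginals converge. □

## 5 Related work

Infinite CBPMs and the uniqueness question are due to Sato et al. (2011), whose sufficient condition is $P(KB)>0$. Singla and Domingos (2007) introduced σ-determinacy and gave a Dobrushin-type sufficient condition for a locally finite MLN to have a unique Gibbs measure. They assume locality, whereas Theorem 1 derives it from uniqueness. We know of no earlier necessary and sufficient condition covering all function-free clause sets.

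Function-free σ-determinate theories are closely related to the parametric classes of Oberschelp (1982), whose zero-one law rests on the product structure used in (3); see also Blass and Gurevich (2007). Jaeger and Schulte (2018) showed that the corresponding MLNs are projective, i.e. their marginals do not depend on the domain size. The closest analogue of Theorem 3 is due to Weitkämper (2021), who proved that every function-free probabilistic logic program is asymptotically equivalent to a determinate one. That proof applies a zero-one law to unconditioned independent facts. Here the condition typically has vanishing probability, and (4) must hold uniformly over all further ground clauses.

The effect in our introductory example, where a growing population drives a probability to 0 or 1, is well known (Poole et al. 2014). So is the dependence of conditioning on how a null event is approximated, recently examined for probabilistic programs by Saad (2026). The clause families in Lemmas 2 and 5 are sunflowers in the sense of Erdős and Rado (1960), and the one-to-many comparison in Lemma 5 is a Peierls-type argument.

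In Theorem 4, counting the positive answers before guessing them is the census technique of Hemachandra (1989). The tableau encoding follows the NEXP-hardness of function-free clauses (Lewis 1980), and an implication between two NEXP conditions was used as a $\mathrm{P}^{\mathrm{NEXP}}$-hard problem by Eiter et al. (2016). The existence of asymptotic probabilities conditioned on an arbitrary first-order sentence is known to be undecidable (Liogon'kii 1969; Grove et al. 1996). Theorem 5 is a version of that result for equality-free clauses and ground queries, included for its contrast with Theorem 4.

## 6 Conclusion

We have proved that, with parameters bounded away from 0 and 1, a finite knowledge base with a unique limit defines a Gibbs measure of its bounded-degree kernel. For function-free knowledge bases we characterized uniqueness by tightness of the kernel, identified the limit, bounded the rate of convergence and determined the complexity of the condition.

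Two cases remain open. With function symbols, Theorem 1 gives only a necessary condition for uniqueness. Without them, Theorem 2 does not describe the formulas of probability one when the kernel is inconsistent, and we do not know whether that set is decidable.
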